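\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{Order-free Multi-block Variance Reduced Estimator:\\ $\log\log$ Stored Iterates Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

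\begin{document}
\maketitle

\begin{abstract}
The MSVR estimator of Jiang et al.\ (2022) follows $m$ noisy mappings along a moving iterate, using one probed block per iteration and one stored past iterate. Its correction term is calibrated to blocks drawn uniformly and independently. {\it What survives if the blocks arrive in another order, as they do from a shuffled data loader or a Markov chain?} We first show that the MSVR-v2 method can diverge under random reshuffling, even on a convex, noiseless problem whose blocks are identical. We then determine what an estimator with $k$ stored iterates can achieve under an arbitrary order. If $\rho$ is the normalized distance that the iterate may travel in $m$ iterations, the minimax squared tracking error is $\widetilde\Theta(\rho^{1-1/(2^{k+2}-1)})$. Our upper and lower bounds agree up to an absolute constant, logarithms included. The exponents are $2/3,6/7,14/15,\ldots$, so $\Theta(\log\log(1/\rho))$ stored iterates are necessary and sufficient to reach the error $\widetilde\cO(\rho)$ that independent sampling gives with one. The optimal estimator yields a single-loop method for non-convex coupled compositional optimization with sample complexity $\widetilde\cO((m+\tau)\epsilon^{-3})$, where $\tau$ measures how fast the order mixes. The method does not need the block frequencies, and its complexity does not depend on the smallest of them.
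\end{abstract}

\section{Introduction}
We consider the Finite-sum Coupled Compositional Optimization (FCCO) problem \citep{sox}
\begin{equation}\label{p:1}
\min_{\w\in\R^d}F(\w):=\sum_{i=1}^m\pi_i f_i(g_i(\w)),
\end{equation}
where $\pi$ is a probability vector, usually uniform. The outer functions $f_i:\R^p\to\R$ are known, and each inner mapping is an expectation $g_i(\w)=\E[g_i(\w;\xi)]$. Iteration $t$ has access to samples of a single block $i_t$. An algorithm must therefore maintain estimates $\bu^i$ of the values $g_i(\w_t)$, all of which drift while only one is observed.

The Multi-block-Single-probe Variance Reduced (MSVR) estimator of \citet{msvr} changes only the entry $i=i_t$:
\begin{equation}\label{MSVR}
\bu_t^i=(1-\beta_t)\bu_{t-1}^i+\beta_t g_i(\w_t;\xi_t)+\gamma_t\big(g_i(\w_t;\xi_t)-g_i(\w_{t-1};\xi_t)\big),
\qquad \gamma_t=\frac{m-1}{1-\beta_t}+1-\beta_t .
\end{equation}
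Taking $\gamma_t=0$ gives the moving average of SOX \citep{sox}. Normalize the noise level and the Lipschitz constant to one, let each step have length at most $\delta$, and put $\rho=m\delta$. In steady state, the squared error per block is $\cO(\beta+\rho^2/\beta^2)$ for SOX and $\cO(\beta+\rho^2/\beta)$ for MSVR. After tuning $\beta$, these become $\cO(\rho^{2/3})$ and $\cO(\rho)$. This gain lowers the complexity of FCCO from $\cO(m\epsilon^{-4})$ to $\cO(m\epsilon^{-3})$, and it costs only one extra copy of the model, namely $\w_{t-1}$.

The factor $\gamma_t\approx m$ is an inverse probability. A block sees each step with probability $1/m$ given the past, so the step that it sees can represent those that it misses. This reasoning fails when blocks are shuffled, follow a random walk, or arrive in bursts. One could store, for each block, the iterate at its last probe, but that takes $m$ copies of the model. We are led to the following question.

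\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\it
Does MSVR really need independent sampling? If so, how many past iterates must be stored to obtain its accuracy under an arbitrary order of the blocks?
\end{minipage}}
\end{center}

We answer both parts, using a new Order-free Multi-block Variance Reduced (OMVR) estimator. Our results are listed below and compared with earlier ones in Table~\ref{table:1}.
\begin{itemize}
\item Independent sampling matters. With its published step size schedule, MSVR-v2 can run off to infinity under random reshuffling and under every cyclic order (Theorem~\ref{thm:div}).
\item With $k$ stored iterates, OMVR has squared error $\cO(\cE_k)$ for every adaptively chosen path and order (Theorem~\ref{thm:up}), where
\begin{equation}\label{rate}
\cE_k=\lambda_k\,\rho L,\qquad \lambda_k=(\rho L^3)^{-1/(2^{k+2}-1)},\qquad L=\ln(1/\rho).
\end{equation}
\item No estimator that probes at the current iterate and $k$ stored ones improves on $\cE_k$ by more than an absolute constant, once $m\ge 8(k+1)$ (Theorem~\ref{thm:low}). The need for $\Omega(\log\log(1/\rho))$ stored iterates persists for smooth mappings with observed Jacobians.
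\item Applying OMVR to both values and gradients solves \eqref{p:1} with $\widetilde\cO((m+\tau)\epsilon^{-3})$ samples and $\cO(\log\log(1/\epsilon))$ copies of the model (Theorem~\ref{thm:opt}). This covers all shuffling schemes, unknown sampling probabilities, and Markov chains.
\end{itemize}

\begin{table}[t]
\caption{Squared tracking error of single-probe estimators. The first three rows are steady-state errors for the best $\beta$. The OMVR rows are minimax rates.}
\label{table:1}
\begin{center}
\begin{tabular}{llcc}
\toprule
Estimator & Block order & Stored iterates & Error\\
\midrule
SOX \citep{sox} & uniform i.i.d. & $0$ & $\cO(\rho^{2/3})$\\
MSVR \citep{msvr} & uniform i.i.d. & $1$ & $\cO(\rho)$\\
MSVR, any $\gamma$ (Section~\ref{sec:fail}) & cyclic & $1$ & $\Omega(\rho^{2/3})$\\
\midrule
\textbf{OMVR} & arbitrary & $0$ & $\Theta(\rho^{2/3})$\\
\textbf{OMVR} & arbitrary & $1$ & $\Theta(\rho^{6/7}L^{4/7})$\\
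\textbf{OMVR} & arbitrary & $2$ & $\Theta(\rho^{14/15}L^{4/5})$\\
\textbf{OMVR} & arbitrary & $\lceil\log_2L\rceil$ or more & $\Theta(\rho L)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Related work}
We discuss variance reduction, FCCO, and dependent sampling in turn.

SPIDER \citep{spider} and STORM \citep{storm} estimate a gradient from differences at consecutive iterates. The closest predecessor of our construction is SNVRG \citep{snvrg}, which uses $\log\log$ many nested reference points with doubly exponential loop lengths. \citet{arora} arrange the reference points in a binary tree. We borrow the nested reference points. Those methods estimate a single mapping from independent batches whose sizes they choose. Our estimator has no control over when, or how often, a block is sampled. In our lower bound, the pigeonhole step over a doubly exponential grid resembles the one used for batched bandits \citep{gao}.

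For FCCO, \citet{sox} analyze the moving average and \citet{msvr} introduce MSVR. The extended version \citep{msvr2} adds adaptive step sizes and removes the factor $m$ from the stochastic rates when $\nabla f_i$ is linear. MSVR has also been used for multi-block bilevel problems \citep{bsvrb}. The NestedVR method of \citet{he} corrects each block relative to the iterate at its last probe, and improves the dependence on $m$ under higher-order smoothness. \citet{alexr} treat convex problems with a primal-dual method that avoids the large factor $\gamma_t$. Multilevel Monte Carlo gives $\widetilde\cO(\epsilon^{-4})$ when the algorithm can request large inner batches \citep{mlmc}. All these analyses draw the blocks afresh at each iteration.

For single-level problems, random reshuffling is usually harmless or helpful \citep{mkr}, also in combination with variance reduction \citep{huang}. It can, however, fail for the extragradient method \citep{chae}. Markovian and bursty orders are studied by \citet{even} and \citet{eichner}. \citet{lu} analyze SGD under a bound on partial sums along the order, and our Assumption~\ref{ass:order} is of that type. We are not aware of an earlier analysis of MSVR under dependent sampling, or of a tracking lower bound in terms of the number of stored iterates.

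\section{Proposed Algorithms and Convergence}
After fixing the model, we show how MSVR fails. We then present OMVR and apply it to FCCO. Proofs are in Appendix~\ref{app}.

\subsection{Notations and Assumptions}
In rounds $t=0,\ldots,T-1$, an environment chooses a block $i_t\in\{1,\ldots,m\}$ and a point $\w_t$ with $\|\w_t-\w_{t-1}\|\le\delta$. Both may depend on the entire past. A fresh sample $\xi_t$ of block $i_t$ is then drawn, and the estimator outputs $\bu_t$. For a random sequence $(\be_t)$, write $\|\be_t\|_T^2=\frac1T\sum_{t<T}\E\|\be_t\|^2$. This is the square of a norm. We measure the error of the entry that is actually used:
\[
\Err=\|\bu_t-g_{i_t}(\w_t)\|_T^2 .
\]

\begin{definition}\label{def}
A $k$-checkpoint estimator enters round $t$ with a set $S_t\subseteq\{0,\ldots,t-1\}$ of at most $k$ indices. For each $s\in S_t\cup\{t\}$ it observes $g_{i_t}(\w_s;\xi_t)$, and also $\nabla g_{i_t}(\w_s;\xi_t)$ if this exists. It then outputs $\bu_t$ and chooses $S_{t+1}\subseteq S_t\cup\{t\}$. Both decisions may be arbitrary randomized functions of everything observed so far.
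\end{definition}
\noindent\textbf{Remark:} SOX has $k=0$, MSVR has $k=1$, and storing one iterate per block gives $k=m$. The definition restricts only where the mappings can be evaluated.

\begin{ass}\label{ass:val} (Values) For all $i,\x,\y$, we have $\E[g_i(\x;\xi)]=g_i(\x)$ and
\[
\E\|g_i(\x;\xi)-g_i(\x)\|^2\le\sigma^2,\qquad \E\|g_i(\x;\xi)-g_i(\y;\xi)\|^2\le C_g^2\|\x-\y\|^2 .
\]
\end{ass}
\noindent\textbf{Remark:} These are the conditions used in the tracking lemma for MSVR \citep[Lemma~1]{msvr}. We rescale $g_i$ and $\w$ so that $\sigma=C_g=1$. In the original units, $\rho=mC_g\delta/\sigma$ and squared errors are multiplied by $\sigma^2$.

For optimization we add two conditions, which follow from the assumptions of \citet{msvr}. Jacobians are $d\times p$ matrices with the operator norm.
\begin{ass}\label{ass:jac} (Jacobians) For all $i,\x,\y$, we have $\E[\nabla g_i(\x;\xi)]=\nabla g_i(\x)$ and
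\[
\E\|\nabla g_i(\x;\xi)\|^2\le C_J^2,\qquad \E\|\nabla g_i(\x;\xi)-\nabla g_i(\y;\xi)\|^2\le L_g^2\|\x-\y\|^2 .
\]
\end{ass}
\begin{ass}\label{ass:out} (Outer functions) Every $f_i$ is $C_f$-Lipschitz and $L_f$-smooth, and $F(\w_0)-\inf F\le\Delta_F$.
\end{ass}

\subsection{MSVR without Independent Sampling}\label{sec:fail}
MSVR relies on the order in two places. The first is the update \eqref{MSVR}. Take a cyclic order with $m$ even, let $g_i(w;\xi)=w+\xi$ with $\xi\sim\mathcal N(0,1)$, and let $w_t=\delta\lceil t/2\rceil$. A block probed in even rounds always sees $w_t=w_{t-1}$, so its correction vanishes for every $\gamma$. Its target advances by $\rho/2$ between probes. For constant $\beta\in(0,1]$, its squared error therefore tends to
\[
\frac{\beta}{2-\beta}+\Big(\frac{(1-\beta)\rho}{2\beta}\Big)^2=\Omega(\rho^{2/3}).
\]

The second is the gradient estimator of MSVR-v2. With $i=i_t$, the method sets $\w_{t+1}=\w_t-\eta_t\z_t$, where
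\begin{equation}\label{v2}
\z_t=\Pi_{C_F}\Big[(1-\alpha_t)\z_{t-1}+\nabla g_i(\w_t;\xi_t)\nabla f_i(\bu_{t-1}^i)-(1-\alpha_t)\nabla g_i(\w_{t-1};\xi_t)\nabla f_i(\bu_{t-2}^i)\Big]
\end{equation}
and $\Pi_{C_F}$ projects onto the ball of radius $C_F=C_fC_g$. The entries $\bu^i_{t-1}$ and $\bu^i_{t-2}$ coincide unless the same block is drawn \emph{twice in a row}. The correction sees the curvature of $f_i$ only through these repeats. They occur in a fraction $1/m$ of the rounds under independent sampling, but only in a fraction $1/m^2$ under reshuffling.

To exploit this, let $d=1$ and $p=3$, and let all blocks be noiseless and equal to
\begin{equation}\label{inst}
g(w)=\big(\cos w,\ \sin w,\ \omega(w)\big),\qquad \omega(w)=\tfrac18\sqrt{1+w^2},\qquad f(\bv,u_3)=\phi(\bv)+u_3 .
\end{equation}
Here $\phi(\bv)=\frac12\|\bv\|^2$ for $\|\bv\|\le2$, and $\phi(\bv)=2\|\bv\|-2$ otherwise. The objective $F=\frac12+\omega$ is strictly convex with minimizer $0$. All assumptions of \citet{msvr} hold, with $C_F\in[1,3]$.

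\begin{thm}\label{thm:div}
For every $K\ge200$ there is $A_0$ such that the following holds for all $m\ge2$ and $A\ge A_0$. Run MSVR-v2 on \eqref{inst} from $w_0=4/3$, with exact initial estimates and
\[
\eta_t=m^{-2/3}(Am+t)^{-1/3},\qquad \beta_{t+1}=m\alpha_{t+1}=Km^2\eta_t^2 .
\]
If each epoch of $m$ rounds uses a fresh uniformly random permutation of the blocks, then with probability at least $0.99$,
\[
w_t\to-\infty,\qquad F(w_t)\to\infty,\qquad |F'(w_t)|\to1/8 .
\]
If all epochs use the same permutation, this happens surely.
\end{thm}
\noindent\textbf{Remark:} This is the schedule of \citet[Theorem~2]{msvr} for unit batch sizes, whose proof takes $K\ge264^2/32$. Under independent sampling, their theorem gives the complexity $\cO(m\epsilon^{-3})$ on the same instance.

\subsection{Order-free Multi-block Variance Reduced (OMVR) Estimator}
OMVR measures differences between slowly refreshed checkpoints that all blocks share. Fix $k\ge0$, $\lambda\ge1$ and $\kappa\in(0,\frac12]$. For $0\le j\le k$, define
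\[
H_j=2^{-j}\lambda^{1-2^j},\qquad P_j=\text{the largest of }1,2,4,\ldots\text{ with }(P_j-1)\delta\le H_j .
\]
The checkpoints are $\ba_t^j=\w_{P_j\lfloor t/P_j\rfloor}$ for $1\le j\le k$. We also set $\ba_t^{k+1}=\w_t$, and we read every term evaluated at $\ba_t^0$ as zero. Since $P_{j+1}$ divides $P_j$, we have $\|\ba_t^{j+1}-\ba_t^j\|\le H_j$ for $1\le j\le k$. The target telescopes:
\[
g_i(\w_t)=\sum_{j=0}^k\x_t^{i,j},\qquad \x_t^{i,j}=g_i(\ba_t^{j+1})-g_i(\ba_t^j).
\]
Algorithm~\ref{alg:1} estimates $\x^{i,j}_t$ by an average $\bv^{i,j}$ with sample count $N^{i,j}$. For $j<k$, the target is constant between refreshes and a plain average suffices. The last target moves with $\w_t$, so its samples are discounted by their age in rounds. No sampling probability appears in the algorithm.

\begin{algorithm}[t]
\caption{Round $t$ of the OMVR estimator (all $\bv^{i,j}$ and $N^{i,j}$ start at zero)}
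\label{alg:1}
\begin{algorithmic}[1]
\STATE For each level $j$ such that $P_{\min\{j+1,k\}}$ divides $t$, set $N^{i,j}\leftarrow0$ for all $i$
\STATE Set $N^{i,k}\leftarrow(1-\kappa)N^{i,k}$ for all $i$
\FOR{$j=0$ {\bfseries to} $k$, with $i=i_t$}
\STATE $N^{i,j}\leftarrow N^{i,j}+1$
\STATE $\bv^{i,j}\leftarrow\bv^{i,j}+\big(g_i(\ba_t^{j+1};\xi_t)-g_i(\ba_t^j;\xi_t)-\bv^{i,j}\big)/N^{i,j}$
\ENDFOR
\STATE Return $\bu_t=\sum_{j=0}^k\bv^{i_t,j}$
\end{algorithmic}
\end{algorithm}

With one time stamp per block, lines 1 and 2 can be postponed until the block is next probed. A round then touches one block and evaluates one sample at $k+1$ points.

\begin{lemma}\label{lem:level}
Suppose Assumption~\ref{ass:val} holds, $\rho\le e^{-5}$ and $T\ge1/\delta$. Let $\be_t^j=\bv^{i_t,j}-\x_t^{i_t,j}$ at the end of round $t$. For every environment,
\[
\|\be_t^j\|_T^2\le48\cdot2^{-j}\lambda\rho L\quad(j<k),\qquad
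\|\be_t^k\|_T^2\le24\rho L+8m\kappa H_k^2+\delta^2/\kappa^2 .
\]
\end{lemma}
\noindent\textbf{Remark:} Level $j<k$ has variance $H_j^2$ and restarts about $1/H_{j+1}$ times per unit distance. It therefore costs $H_j^2/H_{j+1}$, which allows the scales to shrink doubly exponentially.

\begin{thm}\label{thm:up}
Under the conditions of Lemma~\ref{lem:level}, OMVR with $\lambda=\lambda_k$ and $\kappa=\delta/\sqrt{\cE_k}$ is a $k$-checkpoint estimator with $\Err\le900\,\cE_k$. In particular, $\Err=\cO(\rho L)$ for $k\ge\log_2L$.
\end{thm}

\subsection{Solving the FCCO Problem with the OMVR Estimator}
Tracking needs no condition on the order. To minimize \eqref{p:1}, the order must reflect the weights $\pi$, which the algorithm need not know.

\begin{ass}\label{ass:order} (Order) There is $\tau\ge1$ with the following property. If $\x_1,\ldots,\x_m$ have norm at most one, are determined before $i_s$ is drawn, and satisfy $\sum_i\pi_i\x_i=0$, then $\E\|\sum_{t=s}^{s+n-1}\x_{i_t}\|^2\le\tau n$ for all $n\ge1$.
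\end{ass}
\noindent\textbf{Remark:} Independent draws from $\pi$ have $\tau=1$. Any sequence of permutations has $\tau=2m$ with $\pi$ uniform, because complete epochs cancel and the sum has norm at most $\min\{n,2m\}$. A Markov chain that runs independently of the samples, with stationary law $\pi$ and mixing time $t_{\rm mix}$, has $\tau=8t_{\rm mix}$ from any starting state. Indeed, $|\E\langle\x_{i_t},\x_{i_{t+l}}\rangle|\le2\cdot2^{-\lfloor l/t_{\rm mix}\rfloor}$.

The partial sum $\bu_t^j=\sum_{l<j}\bv^{i_t,l}$ estimates $g_{i_t}(\ba_t^j)$. With a second, independent sample $\xi_t'$ of block $i_t$, we obtain a gradient at each checkpoint:
\begin{equation}\label{grad}
\bG_t^j=\nabla g_{i_t}(\ba_t^j;\xi_t')\nabla f_{i_t}(\bu_t^j)\quad(1\le j\le k),\qquad \bG_t^0=0 .
\end{equation}
Algorithm~\ref{alg:2} averages the differences of these gradients on the same schedule. The errors of $\bu_t^j$ pass through only $k$ averages. Unlike in \eqref{v2}, they do not need to cancel between consecutive rounds.

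\begin{algorithm}[t]
\caption{OMVR method for FCCO}
\label{alg:2}
\begin{algorithmic}[1]
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE Receive $i_t$, update levels $0,\ldots,k-1$ of Algorithm~\ref{alg:1}, and compute \eqref{grad}
\STATE For $j<k$, let $\y_t^j$ be the running mean of $\bG_s^{j+1}-\bG_s^j$ over $P_{j+1}\lfloor t/P_{j+1}\rfloor\le s\le t$
\STATE Set $\z_t=\sum_{j<k}\y_t^j$ and $\w_{t+1}=\w_t-\delta\z_t/\|\z_t\|$ (no move if $\z_t=0$)
\ENDFOR
\STATE Return $\widehat\w$ drawn uniformly from $\w_0,\ldots,\w_{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:opt}
Suppose Assumptions~\ref{ass:val}--\ref{ass:order} hold, $\epsilon\le1/16$ and $1\le k\le\log_2(1/\epsilon)$. Set
\[
M=m+\lceil\tau\rceil,\qquad \lambda=\epsilon^{-1/(2^k-1)},\qquad \delta=\frac{\epsilon^2}{Mk^2\lambda\ln(1/\epsilon)},\qquad T=\Big\lceil\frac1{\epsilon\delta}\Big\rceil .
\]
Then Algorithm~\ref{alg:2} ensures $\E\|\nabla F(\widehat\w)\|=\cO(\epsilon)$, with a constant depending only on $C_f,L_f,C_J,L_g,\Delta_F$. It uses $2T$ samples, $2kT$ evaluations and $\cO(k(d+mp))$ memory. For $k=\lceil\log_2\log_2(1/\epsilon)\rceil$ we have $\lambda\le4$, so $T=\widetilde\cO((m+\tau)\epsilon^{-3})$.
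\end{thm}
\noindent\textbf{Remark:} For permutations alone there is a simpler repair: freeze the iterate during each epoch and run a method that probes all blocks. For a general order, that approach waits for every block to appear before each step. The wait can be arbitrarily longer than $m+\tau$, for example when some $\pi_i$ is tiny. In Theorem~\ref{thm:opt}, $m$ and $\tau$ are added rather than multiplied, and $\min_i\pi_i$ plays no role.

\section{A Matching Lower Bound}
We now show that the rate \eqref{rate}, including its logarithmic factor, is optimal.

\begin{thm}\label{thm:low}
There are absolute constants $c,\rho_0>0$ such that the following holds for $k\ge0$, $m\ge8(k+1)$, $\rho\le\rho_0$ and $T\ge1/\delta$. Let $d=p=1$ and $w_t=t\delta$.
\begin{enumerate}
\item[(a)] There is a fixed order on which every $k$-checkpoint estimator has $\Err\ge c\,\cE_k$ for some instance satisfying Assumption~\ref{ass:val}.
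\item[(b)] There is a fixed order on which every $k$-checkpoint estimator has $\Err\ge c\,\rho^{1-3/(4^{k+2}-1)}$ for some instance satisfying Assumptions~\ref{ass:val} and~\ref{ass:jac} with $C_J=L_g=1$.
\end{enumerate}
Both bounds hold even if the estimator knows the path and the order in advance.
\end{thm}
\noindent\textbf{Remark:} Let $m\ge8(\log_2L+1)$. By (a), the error $\cO(\rho L)$ requires $k\ge\log_2L-\cO(1)$, which matches Theorem~\ref{thm:up} up to an additive constant. By (b), the error $\rho L^{\cO(1)}$ requires $k\ge(\frac12-o(1))\log_2L$ even for smooth mappings. Under uniform independent sampling, $k=1$ is enough.

The proof divides the recent past into $k+1$ ranges of distances. At every moment, one range contains no checkpoint. For each range, the order contains blocks that arrive in bursts of the corresponding length. Such a block cannot connect a new burst to its previous one across the empty range, and has to learn its value again. The next lemma quantifies the loss.

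\begin{lemma}\label{lem:gap}
Let $q\in\{1,2\}$, $m\ge8(k+1)$ and $T\ge1/\delta$. Suppose $h_0\le1$, $h_j\ge6h_{j+1}$ for $0\le j\le k$, and $h_{k+1}\ge(k+1)\rho$. On the path $w_t=t\delta$, there is a fixed order for which every $k$-checkpoint estimator has
\[
\Err\ge c\min_{0\le j\le k}\ 2^{-j}\rho\,\frac{h_j^{2q}}{h_{j+1}}\,
\ln\Big(1+\frac{h_{j+1}^{2q+1}}{22(k+1)\rho\,h_j^{2q}}\Big)
\]
on some instance satisfying Assumption~\ref{ass:val}. If $q=2$, the instance also satisfies Assumption~\ref{ass:jac} with $C_J=L_g=1$. Here $c>0$ is an absolute constant.
\end{lemma}

\section{Conclusion and Future Work}
Independent sampling lets MSVR achieve with one stored iterate an accuracy that takes $\Theta(\log\log(1/\rho))$ of them under an arbitrary order. We have determined the whole trade-off and obtained a method for FCCO that tolerates dependent orders. Our lower bounds concern tracking, and we do not claim that Theorem~\ref{thm:opt} is optimal in $m$. We leave open the exact exponents for smooth mappings, and whether evaluations at averages of iterates, which Definition~\ref{def} excludes, can save memory.

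\appendix
\section{Analysis}\label{app}

\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
Fix a level $j$ and drop its superscript. Let $P=P_{\min\{j+1,k\}}$ and $H=H_{\min\{j+1,k\}}$. Line 1 divides the rounds into periods of length at most $P$. Since $P>H/(2\delta)$ and $1\le T\delta\le T\delta/H$, the number of periods satisfies
\begin{equation}\label{periods}
\lceil T/P\rceil\le3T\delta/H .
\end{equation}
Within one period, consider the potentials
\[
\Phi=\sum_iN^i\|\bv^i-\x^i\|^2,\qquad \Psi=\sum_i\ln(1+N^i).
\]
Both start at zero. By concavity and $P\le1+1/\delta$, we always have $\Psi\le m\ln(1+P/m)\le2mL$.

\emph{Effect of a probe.} Condition on the past, on $\w_t$ and on $i_t$. Let $N$ and $\be$ be the count and the error of block $i_t$ just before line 4. The new error is $\be_t=(N\be+\zeta)/(N+1)$, where $\E\zeta=0$ and $\E\|\zeta\|^2\le H_j^2$. The last bound is the variance condition for $j=0$ and the Lipschitz condition for $j\ge1$. Using $N(N+2)\le(N+1)^2$, and $x\le2\ln(1+x)$ on $[0,1]$, we get
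\[
(N+2)\,\E\|\be_t\|^2\le N\|\be\|^2+\frac{2H_j^2}{N+1}\le N\|\be\|^2+4H_j^2\ln\frac{N+2}{N+1}.
\]
In terms of the changes of the potentials during the probe, this reads
\begin{equation}\label{probe}
\E\big[\|\be_t\|^2+\Delta\Phi\big]\le4H_j^2\,\Delta\Psi .
\end{equation}

\emph{Effect of a step.} If $j<k$, nothing else changes within a period. If $j=k$, each new round multiplies the counts by $1-\kappa$. It also moves each target by at most $\delta$, because $g_i$ is $1$-Lipschitz. We have $\sum_iN^i\le1/\kappa$ and $(1-\kappa)\|\x+\y\|^2\le\|\x\|^2+\|\y\|^2/\kappa$. Hence $\Phi$ increases by at most $\delta^2/\kappa^2$. Also, $\Psi$ decreases by at most $m\ln\frac1{1-\kappa}\le2m\kappa$.

Sum \eqref{probe} over each period, use $\Phi\ge0$ and $\Psi\le2mL$ at its end, and apply \eqref{periods}. This gives
\[
\|\be_t^j\|_T^2\le24\rho L\,\frac{H_j^2}{H}+\mathbf 1_{\{j=k\}}\Big(8m\kappa H_k^2+\frac{\delta^2}{\kappa^2}\Big).
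\]
Finally, $H_j^2/H=2^{1-j}\lambda$ for $j<k$, and $H_k^2/H=H_k\le1$ for $j=k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}
We use the van Trees inequality \citep{gl} in the following form. Let $\theta$ have density $\vartheta^{-1}\cos^2(\pi\theta/(2\vartheta))$ on $[-\vartheta,\vartheta]$. Then any estimate of $\theta$ from $r$ independent $\mathcal N(\theta,s^2)$ observations has mean squared error at least $s^2/(r+\pi^2s^2/\vartheta^2)$. If $s\ge\vartheta$, comparison with an integral shows that the sum of these bounds over $r=1,\ldots,R$ is at least
\begin{equation}\label{vt}
s^2\ln\Big(1+\frac{R\,\vartheta^2}{11s^2}\Big).
\end{equation}

\begin{proof}
\emph{The order.} For each $j\in\{0,\ldots,k\}$, form a class consisting of four groups, numbered $0$ to $3$, with $m_j=\lceil2^{-j}m/16\rceil$ blocks each. This uses at most $m/2+4(k+1)\le m$ blocks. The remaining blocks are zero and are never probed.

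Slot $n$ of class $j$ is the set of rounds with $w_t\in[nh_{j+1},(n+1)h_{j+1})$. It has at most $2h_{j+1}/\delta$ rounds. Its rounds $t\equiv j\pmod{k+1}$ are dealt cyclically to group $n\bmod4$ of class $j$. If the slot ends within the horizon, each block of this group receives at least
\[
R_j=\Big\lfloor\frac{h_{j+1}}{(k+1)\rho}\Big\rfloor\ge\frac{h_{j+1}}{2(k+1)\rho}
\]
probes in it.

\emph{The instance.} Fix a $C^\infty$ function $\psi:\R\to[0,1]$ that equals $1$ on $[-2,1]$ and vanishes outside $(-3,2)$. For a block $i$ in group $\bar n$ of class $j$, put $h=h_{j+1}$, $b=h_j/3$, $\vartheta=c_0h^q$ and $s=c_0h_j^q$. Define
\[
g_i(w;\xi)=\sum_{n\equiv\bar n\ (\mathrm{mod}\ 4)}\theta_{i,n}\,\psi(w/h-n)+s\sum_{l\in\mathbb Z}\zeta_l\,\psi(w/b-l).
\]
The sample $\xi=(\zeta_l)$ has independent standard normal entries. The coefficients $\theta_{i,n}$ are drawn once, independently, from the density above.

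At any $w$, each sum has at most five nonzero terms. So the variance of $g_i(w;\xi)$, and the second moments of its first $q$ derivatives, are $\cO(c_0^2)$ for every choice of the coefficients. Integrating the derivatives gives the mean-square Lipschitz conditions. The stated assumptions therefore hold for a small absolute constant $c_0$.

\emph{Empty ranges.} Call round $t$ \emph{$j$-open} if no stored iterate lies in $[w_t-h_j,w_t-h_{j+1})$. These $k+1$ intervals are disjoint, so every round is $j$-open for some $j$. Call slot $n$ of class $j$ \emph{exposed} if slot $n-1$ contains a $j$-open round. This event is decided before slot $n$ begins.

A discarded iterate cannot be stored again. Throughout an exposed slot $n$, there is therefore no stored iterate in $[nh-h_j,(n-2)h)$. Every evaluation point is of one of two kinds:
\[
\text{recent: }\ w\in[(n-2)h,(n+1)h),\qquad\qquad \text{old: }\ w<nh-3b .
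\]
Let $l^*=\lceil nh/b\rceil$, so that $nh\le l^*b<nh+b$. Since $b\ge2h$, both $w/h-n$ and $w/b-l^*$ lie in $[-2,1]$ at recent points, and both are below $-3$ at old points. Thus $\psi(w/h-n)$ and $\psi(w/b-l^*)$ agree at all evaluation points, and their derivatives vanish there.

\emph{The cost of an exposed slot.} Fix a block $i$ served in slot $n$. Condition on all randomness, including that of the estimator, except for $\theta_{i,n}$ and the entries $\zeta_{l^*}$ of the samples of block $i$ in this slot. Earlier probes of $i$ took place in slots up to $n-4$, at points below $(n-3)h$, so they do not involve $\theta_{i,n}$. The conditioning therefore determines whether the slot is exposed, and it leaves the law of the excluded variables unchanged.

If the slot is exposed, each probe of $i$ depends on the excluded variables only through $\theta_{i,n}+s\zeta_{l^*}$. Moreover, $g_i(w_t)=\theta_{i,n}$ throughout the slot. By \eqref{vt}, the expected sum of squared errors over the first $R_j$ probes is at least
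\[
W_j=c_0^2h_j^{2q}\ln\Big(1+\frac{h_{j+1}^{2q+1}}{22(k+1)\rho\,h_j^{2q}}\Big).
\]

\emph{Counting.} Let $X_j$ be the number of $j$-open rounds with $t<T/2$, so that $\sum_jX_j\ge T/2$. The slot following such a round ends within the horizon, since $w_t+2h_{j+1}<T\delta/2+1/3<T\delta$. Hence class $j$ has at least $X_j\delta/(2h_{j+1})$ complete exposed slots. Averaged over the coefficients,
\[
T\cdot\Err\ge\sum_j\E[X_j]\,\frac{\delta\,m_jW_j}{2h_{j+1}}\ge\frac T{64}\min_j\frac{2^{-j}\rho\,W_j}{h_{j+1}} .
\]
Some fixed choice of the coefficients attains this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}
\begin{proof}
The initial estimates are $\bu_0^i=\bu_{-1}^i=g(w_0)$ and $z_0=F'(w_0)=1/10$. Write $\bc(w)=(\cos w,\sin w)$, and let $\bv_t^i$ be the first two coordinates of $\bu_t^i$. Whenever $\|\bv\|\le2$,
\[
\nabla g(w)\nabla f(\bv,u_3)=\langle\bv,\bc'(w)\rangle+\omega'(w).
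\]
Epoch $e\ge0$ consists of rounds $em+1,\ldots,(e+1)m$. Put $\nu=\nu_e=(A+e)^{-1/3}$. Constants in $\cO(\cdot)$ depend only on $K$, and we take $A_0$ large enough that $\nu$ is as small as needed. In epoch $e$ and the round before it,
\[
m\eta_{t-1}=\nu+\cO(\nu^4),\qquad \beta_t=m\alpha_t=K\nu^2+\cO(\nu^5),\qquad \gamma_t=m\big(1+\cO(\nu^2)\big).
\]
Let $R_e$ indicate that epoch $e$ begins with the block that ended epoch $e-1$, and set $R_0=0$.

\emph{Step 1: the value estimates stay accurate.} We show by induction on $e$ that, for every sequence of permutations,
\begin{equation}\label{inv}
\|\bv_{em}^i-\bc(w_{em})\|\le1/8\quad\text{for all }i .
\end{equation}
This is true for $e=0$. Assume it up to $e$. Since $|z_t|\le3$, the iterate travels at most $3\nu$ during epoch $e$. By \eqref{MSVR}, a probe in a round $t$ of this epoch, or in the round before it, changes the probed $\bv^i$ by at most $\nu|z_{t-1}|+\cO(\nu^2)$. In particular, all the vectors $\bv^i$ involved have norm below $2$.

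Take $t$ in epoch $e$ and $i=i_t$. Then $\bv^i_{t-1}=\bv^i_{em}$, because this is the block's only probe in the epoch. Apply the mean value theorem to $w\mapsto\langle\bv^i_{t-1},\bc'(w)\rangle+\omega'(w)$, and use $\bc''=-\bc$. The update \eqref{v2} becomes
\begin{equation}\label{zrec}
z_t=\Pi_{C_F}\big[(1+\chi_t\eta_{t-1})z_{t-1}+J_t+\cO(\nu^2/m)\big],
\end{equation}
where, for some $x$ between $w_{t-1}$ and $w_t$,
\[
\chi_t=\langle\bv_{t-1}^i,\bc(x)\rangle-\omega''(x),\qquad J_t=\langle\bv_{t-1}^i-\bv_{t-2}^i,\bc'(w_{t-1})\rangle .
\]
From \eqref{inv} and $0\le\omega''\le\frac18$, we get $\frac34-\cO(\nu)\le\chi_t\le\frac98+\cO(\nu)$. The term $J_t$ vanishes unless $t=em+1$ and $R_e=1$. In that case $|J_t|\le\nu|z_{em-1}|+\cO(\nu^2)$. Summing \eqref{zrec} over the epoch gives
\begin{equation}\label{osc}
\sum_{t=em+1}^{(e+1)m}|z_t-z_{t-1}|\le\tfrac{27}8\nu+3\nu+\cO(\nu^2)\le7\nu .
\end{equation}

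Let $D_t=m(\bc(w_t)-\bc(w_{t-1}))$. Then $D_t=-\nu z_{t-1}\bar\bc_t+\cO(\nu^4)$, where $\bar\bc_t$ is the mean of $\bc'$ between $w_{t-1}$ and $w_t$. Within the epoch, the vectors $\bar\bc_t$ have norm at most one and differ by at most $3\nu$. By \eqref{osc}, any two of the $D_t$ differ by at most $7\nu^2+9\nu^2+\cO(\nu^4)\le17\nu^2$. Their average is $\bar D=\bc(w_{(e+1)m})-\bc(w_{em})$. If block $i$ is probed in round $t$, then
\[
\bv_{(e+1)m}^i-\bc(w_{(e+1)m})=(1-\beta_t)\big(\bv_{em}^i-\bc(w_{em})\big)+\beta_t\big(\bc(w_t)-\bc(w_{em})\big)+\tfrac{\gamma_t}mD_t-\bar D .
\]
The norm of the right side is at most $(1-\beta_t)/8+17\nu^2+\cO(\nu^3)$. This is at most $1/8$ because $K\ge200$, and the induction is complete.

\emph{Step 2: the gradient estimate never changes sign.} Write $Z_e=z_{em}$, and suppose $Z_e\ge1/20$. By \eqref{osc}, we have $z_t\ge1/40$ throughout epoch $e$. If the projection is active in some round of the epoch, then $Z_{e+1}\ge C_F-7\nu\ge1/2$. Otherwise, sum \eqref{zrec} and use \eqref{osc} for this epoch and the previous one. This gives $Z_{e+1}\ge Z_e+\nu Z_e(\frac34-R_e)-\cO(\nu^2)$. In summary,
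\begin{equation}\label{alt}
Z_e\ge\tfrac1{20}\quad\Longrightarrow\quad Z_{e+1}\ge\tfrac12\quad\text{or}\quad\ln Z_{e+1}\ge\ln Z_e+\nu_e(0.7-R_e).
\end{equation}
Suppose that $e'$ is the first index with $Z_{e'}<1/20$. Let $e<e'$ be the last index with $Z_e\ge1/10$, which exists because $Z_0=1/10$. The second alternative of \eqref{alt} holds in epochs $e,\ldots,e'-1$, so
\begin{equation}\label{bad}
\sum_{l=e}^{e'-1}\nu_l(R_l-0.7)>\ln2 .
\end{equation}

For a fixed permutation, every $R_l$ is zero and \eqref{bad} is impossible. Under reshuffling, $\Pr(R_l=1\mid\text{past})\le1/m\le1/2$. Hoeffding's lemma then gives
\[
\E\big[\exp(s(R_l-0.7))\mid\text{past}\big]\le\exp(-0.2s+s^2/8)\le1\qquad(0\le s\le1).
\]
Fix $e$ and take $s=\nu_l/\nu_e$. The process $\exp\big(\nu_e^{-1}\sum_{l=e}^{e'-1}\nu_l(R_l-0.7)\big)$ is a nonnegative supermartingale in $e'$. By Ville's inequality, \eqref{bad} holds for some $e'$ with probability at most $2^{-1/\nu_e}$. The sum $\sum_{e\ge0}2^{-(A+e)^{1/3}}$ is below $0.01$ for large $A_0$.

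Outside this event, $z_t\ge1/40$ for all $t$. Since $\sum_t\eta_t=\infty$, we conclude that $w_t\to-\infty$. The other two limits follow from $F=\frac12+\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
\begin{proof}
Each checkpoint in round $t$ is either $\w_t$ or a checkpoint of round $t-1$, so OMVR satisfies Definition~\ref{def}. For $\rho\le e^{-5}$ we have $\rho L^3\le1$. Hence $\lambda_k\ge1$, $\cE_k\ge\rho L$ and $\kappa\le\sqrt\rho\le\frac12$. The definition \eqref{rate} gives
\begin{equation}\label{ident}
\cE_k^{3/2}=\rho\,\lambda_k^{2-2^{k+1}} .
\end{equation}
It follows that $m\kappa H_k^2=\rho H_k^2/\sqrt{\cE_k}\le\cE_k$. Also, $\delta^2/\kappa^2=\cE_k$. By Lemma~\ref{lem:level} and the triangle inequality,
\[
\sqrt{\Err}\le\sum_{j=0}^k\|\be_t^j\|_T\le\Big(\frac{\sqrt{48}}{1-2^{-1/2}}+\sqrt{33}\Big)\sqrt{\cE_k}\le30\sqrt{\cE_k}.
\]
If $k\ge\log_2L$, then $\lambda_k\le\exp(L/(4L-1))\le2$.
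\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
Let $\varrho=M\delta$ and $\Gamma=\lambda\varrho\ln(1/\varrho)$. The parameters satisfy $\varrho\le e^{-5}$, $T\ge1/\delta$ and $H_k\le\epsilon$. Since $\lambda\le1/\epsilon$ and $k\le\log_2(1/\epsilon)$, we also have $\ln(1/\varrho)=\cO(\ln(1/\epsilon))$, and hence $k^2\Gamma=\cO(\epsilon^2)$. Write $F_i=f_i\circ g_i$ and $B=C_JC_f+L_gC_f+C_JL_f$. Each $F_i$ is $B$-smooth.

\emph{Step 1: the effect of inexact values.} Add $M-m$ blocks that are never probed. Lemma~\ref{lem:level} then gives $\|\bu_t^j-g_{i_t}(\ba_t^j)\|_T=\cO(\sqrt\Gamma)$ for every $1\le j\le k$. Along the same trajectory, define $\bar\bG_t^j$ and $\bar\y_t^j$ by replacing $\bu_t^j$ with $g_{i_t}(\ba_t^j)$ in \eqref{grad}. The sample $\xi_t'$ is drawn independently after $\bu_t^j$ is formed, so
\[
\|\bG_t^j-\bar\bG_t^j\|_T\le C_JL_f\|\bu_t^j-g_{i_t}(\ba_t^j)\|_T=\cO(\sqrt\Gamma).
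\]
Hardy's inequality states that $\sum_{n\le N}\|\frac1n\sum_{l\le n}\x_l\|^2\le4\sum_{n\le N}\|\x_n\|^2$ for any vectors $\x_1,\ldots,\x_N$. Applying it pathwise in each period gives $\|\y_t^j-\bar\y_t^j\|_T=\cO(\sqrt\Gamma)$.

\emph{Step 2: the effect of sampling.} Fix $j<k$ and a period of level $j$ that starts in round $s$. Its checkpoints $\ba^j$ and $\ba^{j+1}$ are determined before $i_s$ is drawn. Put
\[
\x_i=\nabla F_i(\ba^{j+1})-\nabla F_i(\ba^j),\qquad \bar\x=\sum_i\pi_i\x_i=\nabla F(\ba^{j+1})-\nabla F(\ba^j).
\]
Given the past and $i_t$, the vector $\bar\bG_t^{j+1}-\bar\bG_t^j$ has mean $\x_{i_t}$ and second moment at most $B^2H_j^2$. In particular, $\|\x_i-\bar\x\|\le2BH_j$. Split its deviation from $\bar\x$ into a martingale difference and $\x_{i_t}-\bar\x$. By Assumption~\ref{ass:order}, in the $n$-th round of the period,
\[
\E\|\bar\y_t^j-\bar\x\|^2\le\frac{2B^2H_j^2}n+8B^2H_j^2\min\Big\{1,\frac\tau n\Big\}\le10B^2H_j^2\min\Big\{1,\frac Mn\Big\}.
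\]
The sum over $n\le P_{j+1}\le1+1/\delta$ is $\cO(H_j^2M\ln(1/\varrho))$. Using \eqref{periods} and $H_j^2/H_{j+1}=2^{1-j}\lambda$, we obtain
\[
\big\|\bar\y_t^j-\big(\nabla F(\ba_t^{j+1})-\nabla F(\ba_t^j)\big)\big\|_T^2=\cO(2^{-j}\Gamma).
\]

\emph{Step 3: descent.} Sum the bounds of both steps over $j<k$, and use $\|\w_t-\ba_t^k\|\le H_k$. This gives
\[
\|\z_t-\nabla F(\w_t)\|_T=\cO(k\sqrt\Gamma+H_k)=\cO(\epsilon).
\]
As in \citet{cm}, we have $\langle\nabla F(\w_t),\z_t/\|\z_t\|\rangle\ge\|\nabla F(\w_t)\|-2\|\z_t-\nabla F(\w_t)\|$. This remains true for $\z_t=0$ if the left side is read as zero. Smoothness and a telescoping sum yield
\[
\E\|\nabla F(\widehat\w)\|\le\frac{\Delta_F}{\delta T}+2\|\z_t-\nabla F(\w_t)\|_T+\frac{B\delta}2=\cO(\epsilon).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
We first need a bound that holds for any number of checkpoints.

\begin{lemma}\label{lem:inf}
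Let $m\ge8$, $\rho\le\rho_0$ and $T\ge1/\delta$. On the path $w_t=t\delta$, there is a fixed order for which every $k$-checkpoint estimator, for any $k$, has $\Err=\Omega(\rho L)$ on some instance satisfying Assumptions~\ref{ass:val} and~\ref{ass:jac} with $C_J=L_g=1$.
\end{lemma}
\begin{proof}
Use the order from the proof of Lemma~\ref{lem:gap} with a single class and slots of length $1/6$. For a block $i$ in group $\bar n$, let
\[
g_i(w;\xi)=\sum_{n\equiv\bar n\ (\mathrm{mod}\ 4)}(\theta_{i,n}+c_0\zeta_n)\,\psi(6w-n),
\]
where the coefficients have the cosine-squared density with $\vartheta=c_0$. The assumptions hold for a small absolute constant $c_0$. Probes before slot $n$ do not involve $\theta_{i,n}$. Probes during slot $n$ involve it only through $\theta_{i,n}+c_0\zeta_n$, wherever they are evaluated. By \eqref{vt}, each served block incurs total error at least $c_0^2\ln(1+1/(132\rho))$ in each complete slot. There are $\lfloor6T\delta\rfloor$ complete slots, each serving at least $m/16$ blocks. Dividing by $T$ proves the claim.
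\end{proof}

\paragraph{Proof of part (a).} If $\lambda_k<24$, the claim follows from Lemma~\ref{lem:inf}. Otherwise \eqref{rate} implies $k+1\le2^{k+2}-1\le L$. We apply Lemma~\ref{lem:gap} with $q=1$ and
\[
h_j=4^j\lambda_k^{1-2^j}\quad(0\le j\le k),\qquad h_{k+1}=(\rho h_k^2)^{1/3}.
\]
By \eqref{ident}, $\rho h_k^2=16^k\cE_k^{3/2}\ge\rho^{3/2}$. Hence $h_k\ge\rho^{1/4}$ and $h_{k+1}\ge\sqrt\rho\ge(k+1)\rho$. For $j<k$ we have $h_j/h_{j+1}=\lambda_k^{2^j}/4\ge6$. Also, $h_k/h_{k+1}=(h_k/\rho)^{1/3}\ge\rho^{-1/4}\ge6$ for small $\rho_0$. The conditions of the lemma are thus met.

For $j<k$, we have $h_j^2/h_{j+1}=4^{j-1}\lambda_k$ and $h_{j+1}^3/(\rho h_j^2)\ge h_k^3/\rho\ge\rho^{-1/4}$. The $j$-th term of the minimum is therefore at least
\[
\frac{\rho\lambda_k}4\ln\Big(1+\frac{\rho^{-1/4}}{22L}\Big)=\Omega(\cE_k).
\]
For $j=k$, we have $\rho h_k^2/h_{k+1}=h_{k+1}^2=2^{8k/3}\cE_k$. This term equals
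\[
2^{5k/3}\,\cE_k\ln\Big(1+\frac1{22(k+1)}\Big)\ge\frac{\cE_k}{44}.
\]

\paragraph{Proof of part (b).} Let $\mu=\rho^{-1/(4^{k+2}-1)}$, so that the claim is $\Err=\Omega(\rho\mu^3)$. If $\mu<3$, it follows from Lemma~\ref{lem:inf}. Otherwise $k+1\le L$, and we apply Lemma~\ref{lem:gap} with $q=2$ and $h_j=2^j\mu^{1-4^j}$ for $0\le j\le k+1$. Its conditions hold because $h_j/h_{j+1}\ge\mu^3/2\ge6$ and $h_{k+1}\ge\rho^{1/4}\ge(k+1)\rho$. For every $j\le k$,
\[
\frac{h_j^4}{h_{j+1}}=2^{3j-1}\mu^3,\qquad
\frac{h_{j+1}^5}{\rho h_j^4}=2^{j+5}\mu^{4^{k+2}-4^{j+2}}\ge2^{k+5}\ge22(k+1).
\]
Each term of the minimum is therefore at least $\frac12\rho\mu^3\ln2$. \qed

\end{document}
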